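# The Price of Sampling in Nondegenerate Chance Constrained Linear Programs at High Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chance constraint can be replaced by a robust constraint or by a set of sampled constraints. We ask how much riskier the sampled solution is than the safest solution of the same cost. We answer this for joint linear chance constraints with log-concave data, in the limit where the noise shrinks and the sample grows so that the protected set stays fixed. The limiting robust problem is assumed to be smooth and nondegenerate. The ratio of the two risks has an explicit limit law, in which the binding samples are divided among the constraints by a determinantal distribution. If the solution has $n$ free coordinates, the geometric mean of this law is at least $\exp(1+\frac12+\dots+\frac1{n-1})/n$. This bound is sharp and increases to $e^\gamma\approx1.78$. With one binding constraint the geometric mean is exactly $e^{1-1/n}$. In contrast, a robust counterpart with suitably adjusted budgets has limiting ratio one. With an equal allocation of risk, the robust counterpart still beats sampling in geometric mean when $n\ge 2$ and either only the right hand sides are uncertain or at most two constraints bind. It does not do so in general.

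## 1 Introduction

Two tractable substitutes for a chance constraint are in wide use. Robust optimization enforces the constraint over an uncertainty set (Ben-Tal and Nemirovski [1], Chen, Sim and Sun [7]). The sampling approach enforces it at $K$ independent samples of the data (Calafiore and Campi [5]). Each method has a parameter that trades cost against risk, that is, against the probability of constraint violation. Chen, Sim and Sun [7, Section 6.3] varied both parameters in a project management problem and plotted cost against the realized risk. Every sampled solution was riskier than a robust solution of the same cost. They left this unexplained, together with a second observation: the cost was nearly linear in the logarithm of the risk.

The risk of a sampled solution is well understood. Campi and Garatti [6] show that it has a beta distribution with mean $n/(K+1)$ for fully supported problems with $n$ variables. Schildbach et al. [15] bound the risk of each constraint separately. Less is known about what this risk buys. Calafiore [4] and Mohajerin Esfahani et al. [13] bound the sampled cost in terms of the optimal values of chance constrained and robust programs, and the risk levels that bracket the cost in [4] differ by a factor of order $n$. For very small risks, Blanchet et al. [2] derive scaling laws and show that sampling gives the optimal value to first order under light tails. Tong et al. [17] and Choi et al. [9] develop algorithms for this regime. These results do not detect a constant factor in the risk, which is the size of the effect reported in [7].

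We therefore study the *risk ratio* of a solution: its risk divided by the smallest risk attainable at no greater cost. Two restrictions apply throughout.

(a) The data have a density proportional to $\exp(-L\,I(z))$ with $I$ convex, and we let $L\to\infty$ with $\ln K\sim L$. For normal data this is the classical scaling of reliability analysis (Breitung [3]). The dimensions are fixed, so statements about large $n$ concern the limit law.

(b) The robust problem over the set $\{I\le1\}$ satisfies the smoothness and nondegeneracy conditions of Section 2.

Our results are as follows.

1. We determine the limit law of the risk ratio of the sampled solution. Suppose that $k$ uncertain constraints bind in the robust problem, with normalized multipliers $\pi_i$, and that $\tilde n_i$ binding samples fall on constraint $i$. We show that the generating function of $(\tilde n_1-1,\dots,\tilde n_k-1)$ is a determinant, and that the limiting ratio $\tilde R$ satisfies
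$$\mathrm E\ln\tilde R=1+H_{n-1}+\sum_{i=1}^k\pi_i\,(\ln\pi_i-\mathrm EH_{\tilde n_i})\ \ge\ H_{n-1}-\ln n,$$
where $H_j$ is the $j$th harmonic number. As $n$ grows, $\tilde R\ge e^\gamma-o(1)$ with probability tending to one, uniformly over all problems.

2. We compare this with robust solutions. Near a given risk level, the efficient frontier and the robust frontier are asymptotically parallel lines in the plane of cost and log risk. They coincide if risk is allocated in proportion to $\pi$. We also obtain an exact criterion for the equal allocation of risk to beat sampling.

Linear programs with constraints drawn from a Poisson process arise as limits of extreme regression estimators (Smith [16], Knight [11], Chernozhukov [8]). Our limit is of this kind, and the idea of obtaining its density by summing over optimal bases appears in [16]. Optimizing the allocation of risk is also an established idea (Ono and Williams [14]). To our knowledge, the determinantal law, the formula for $\mathrm E\ln\tilde R$ and the universal lower bound are new.

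Section 2 gives the model and Section 3 treats the efficient frontier. Section 4 derives the limit law, and Section 5 evaluates it. Section 6 returns to project management, and Section 7 concludes.

**Notations** A prime denotes transposition and $e_i$ is the $i$th unit vector. A tilde marks the random data and the limiting random variables. We write $H_0=0$, $\gamma=\lim(H_n-\ln n)$, and $D(\pi\|q)=\sum_i\pi_i\ln(\pi_i/q_i)$. Normal laws may be degenerate, and an empty determinant equals one.

## 2 Robust and Sampled Solutions

Let $X$ be a polyhedron, let $c'x$ be the cost, and consider the constraints
$$f_i(x,\tilde z)=y_i(x)'\tilde z-s_i(x)\le0,\qquad i=1,\dots,m,$$
where $y_i(x)=y_i^0+Y_ix$ and $s_i$ is affine. The gradient $a_i(z)=\nabla_xf_i(x,z)$ does not depend on $x$. Define
$$V_i(x)=\mathrm P(f_i(x,\tilde z)>0),\qquad V(x)=\mathrm P\big(\max_if_i(x,\tilde z)>0\big).$$
The efficient frontier and the risk ratio are
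$$V^*(t)=\inf\{V(x):x\in X,\ c'x\le t\},\qquad R(x)=V(x)/V^*(c'x).$$

**Model of Uncertainty:** *The vector $\tilde z\in\Re^N$ has density $C_L\exp(-L\,I(z))$, where $L\ge1$. The function $I:\Re^N\to[0,\infty]$ is closed, convex and finite near the origin, $I(0)=0$, and the sets $\mathcal U_\rho=\{z:I(z)\le\rho\}$ are compact.*

For normal data, $\mathcal U_\rho$ is the ellipsoid of radius $\Omega=\sqrt{2L\rho}$ standard deviations. Skewed and bounded distributions are also allowed. The robust problem with budgets $\rho_i$ is
$$\min\{c'x:\ x\in X,\ f_i(x,z)\le0\ \ \forall z\in\mathcal U_{\rho_i},\ \forall i\}.\tag{1}$$
Given independent samples $z^1,\dots,z^K$ of $\tilde z$, the sampled problem is
$$\min\{c'x:\ x\in X,\ f_i(x,z^j)\le0\ \ \forall i,j\}.\tag{2}$$

**Nondegeneracy:**

**(N1)** *With all budgets equal to one, (1) has a unique optimal solution $x^*$. The uncertain constraints that bind at $x^*$ are numbered $1,\dots,k$, with $k\ge1$. For $i\le k$, the function $f_i(x^*,\cdot)$ vanishes at exactly one point $z_i^*$ of $\mathcal U_1$. These points are distinct, and $I$ is twice continuously differentiable near $z_i^*$, with $Q_i=\nabla^2I(z_i^*)$ positive definite.*

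**(N2)** *The vectors $a_i(z_i^*)$, $i\le k$, and the outer normals of the inequalities of $X$ that bind at $x^*$ are linearly independent. The vector $-c$ is a combination of all of them with strictly positive coefficients.*

The model and these conditions are assumed in all that follows. They imply
$$f_j(x^*,z_i^*)<0\qquad\text{for all } i\le k,\ j\ne i.\tag{3}$$

Let $F$ be the affine space on which the binding inequalities of $X$ hold with equality. Its dimension $n$ is the number of free coordinates of the solution. Let $\mathcal T$ be the space of directions of $F$ orthogonal to all $a_i(z_i^*)$. It has dimension $r=n-k$. For $i\le k$ put
$$J_i(x)=\min\{I(z):f_i(x,z)\ge0\},$$
and let $\Gamma_i$ be the covariance matrix of the normal law on $y_i(x^*)^\perp$ with density proportional to $\exp(-\omega'Q_i\omega/2)$.

**Proposition 1** **(a)** *For $x$ near $x^*$, the minimum defining $J_i(x)$ is attained at a unique point $z_i(x)$, where $\nabla I(z_i(x))=\kappa_i(x)y_i(x)$ with $\kappa_i(x)>0$. Both $z_i$ and $\kappa_i$ are continuous, $J_i$ is twice continuously differentiable, and*
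$$\nabla J_i(x)=-\kappa_i(x)\,a_i(z_i(x)).$$
*The $i$th constraint of (1) is equivalent there to $J_i(x)\ge\rho_i$.*

**(b)** *As quadratic forms on $\mathcal T$, we have $-\nabla^2J_i(x^*)=\kappa_i(x^*)^2\,Y_i'\Gamma_iY_i$. The sum of these forms is positive definite.*

**(c)** *For budgets near one, (1) has a unique optimal solution. It lies in $F$ and satisfies $J_i=\rho_i$ for $i\le k$. The solution and its multipliers are continuously differentiable in the budgets. The multipliers of the constraints $J_i\ge\rho_i$ form the gradient of the optimal value.*

The proof is in Appendix A. We write the multipliers of the constraints $J_i\ge1$ as $\mu\pi_i$, with $\mu>0$, $\pi_i>0$ and $\sum_i\pi_i=1$. By part (b) we can choose a basis matrix $T$ of $\mathcal T$ such that the positive semidefinite $r\times r$ matrices
$$\Sigma_i=-T'\nabla^2J_i(x^*)\,T,\qquad A_i=\pi_i\Sigma_i\qquad\text{satisfy}\qquad\sum_iA_i=\mathrm{Id}.\tag{4}$$
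The limit law will depend on the problem only through $\pi$ and $A_1,\dots,A_k$.

**Remark 1:** Every positive probability vector $\pi$ and every family of positive semidefinite matrices with sum $\mathrm{Id}$ occurs in this way. Take $I(z)=\|z\|^2$, and minimize $\pi'v$ over $(v,u)$ subject to $z_{i0}+u'(A_i/\pi_i)^{1/2}z_i\le v_i$, where the blocks $(z_{i0},z_i)$ are disjoint. Then $J_i=v_i^2/(1+u'A_iu/\pi_i)$, and the optimum is $v_i=1$, $u=0$.

The next proposition is a form of Laplace's method. We prove it in Appendix B.

**Proposition 2** *There are constants $b_i>0$ and numbers $B_L$, with $\ln B_L=O(\ln L)$, such that the following hold for $i\le k$ as $L\to\infty$ and $x\to x^*$.*

**(a)** $V_i(x)\sim B_L\,b_i\,e^{-LJ_i(x)}$ *and* $V(x)\sim\sum_{i\le k}V_i(x)$.

**(b)** *The density of $f_i(x,\tilde z)$ at zero is asymptotic to $L\kappa_i(x)V_i(x)$.*

**(c)** *Given $f_i(x,\tilde z)=0$, the law of $\sqrt L(\tilde z-z_i(x))$ converges to $N(0,\Gamma_i)$.*

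For normal data $V_i$ depends only on $LJ_i$, so all the $b_i$ are equal.

## 3 The Efficient Frontier

Fix any sequence $\rho_L\to1$. Let $x_L$ solve (1) with all budgets equal to $\rho_L$, and put $\epsilon_L=B_Le^{-L\rho_L}$.

**Theorem 1** **(a)** *Uniformly for $t$ in bounded sets,*
$$\ln V^*(c'x_L+\mu t/L)=\ln\epsilon_L-t+\sum_i\pi_i\ln(b_i/\pi_i)+o(1).$$
**(b)** *Let $x$ solve (1) with budgets $\rho_L+\tau_i/L$. Uniformly for $\tau$ in bounded sets, $\ln R(x)=D(\pi\|q)+o(1)$, where $q$ is the probability vector proportional to $(b_ie^{-\tau_i})_{i\le k}$.*

**Proof :** By Propositions 1(c) and 2(a), the solution in (b) has
$$c'x=c'x_L+\mu(\pi'\tau+o(1))/L,\qquad V(x)\sim\epsilon_L\sum_ib_ie^{-\tau_i}.\tag{5}$$
Thus (b) follows from (a). To get the upper bound in (a), use (5) with $b_ie^{-\tau_i}$ proportional to $\pi_i$ and with $\pi'\tau$ slightly less than $t$.

For the lower bound, consider points $x\in X$, depending on $L$, with $c'x\le c'x_L+\mu t/L$ and $V(x)=O(\epsilon_L)$. We first show that $x\to x^*$. Let $S$ be a ball around the origin on which $I\le1/2$, and fix $\eta\in(0,1)$. For $z\in\mathcal U_1$ we have $I\le1-\eta/2$ on the ball $(1-\eta)z+\eta S$. If $f_i(x,(1-\eta)z)>0$, then at least half of this ball violates constraint $i$. This would make $V(x)$ at least a constant times $e^{-L(1-\eta/2)}$, which is false for large $L$. Hence $x$ eventually satisfies all constraints on $(1-\eta)\mathcal U_1$, and so does $x^*$.

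Suppose that $\|x-x^*\|\ge\delta>0$ along a subsequence. The points of the segments $[x^*,x]$ at distance $\delta$ from $x^*$ then have a limit point that is feasible for (1) with unit budgets and costs at most $c'x^*$. This contradicts (N1).

Now set $\tau_i=L(J_i(x)-\rho_L)$. These numbers are bounded below, by Proposition 2(a). For every constant $M$, the point $x$ is feasible for the budgets $\rho_L+\min(\tau_i,M)/L$, so (5) gives
$$\sum_i\pi_i\min(\tau_i,M)\le t+o(1).$$
For $M$ large enough this forces all $\tau_i<M$, and hence $\pi'\tau\le t+o(1)$. The inequality of arithmetic and geometric means yields
$$V(x)\sim\epsilon_L\sum_ib_ie^{-\tau_i}\ \ge\ \epsilon_L\,e^{-\pi'\tau}\prod_i(b_i/\pi_i)^{\pi_i}.$$
■

Thus cost is asymptotically linear in log risk over any range in which the risk varies by a bounded factor. The choice $\tau_i=\ln(b_i/\pi_i)$ gives $R\to1$. For normal data it amounts to replacing the common radius $\Omega$ by $\sqrt{\Omega^2-2\ln\pi_i}$ in constraint $i$.

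## 4 Limit Law of the Sampled Solution

### 4.1 The limit distribution

Let $n_1,\dots,n_k$ be positive integers with sum $n$, and let $v\in\Re^k$ and $u\in\Re^r$. Put
$$w_i=b_i\exp(-v_i+u'\Sigma_iu/2).\tag{6}$$
Let $\Xi$ be the $n\times n$ matrix with rows $(e_i,\xi_{ij})$, $i\le k$, $j\le n_i$, where the $\xi_{ij}$ are independent with laws $N(-\Sigma_iu,\Sigma_i)$. Let $\mathcal C$ be the event that $(\pi,0)$ is a combination of these rows with strictly positive coefficients, and write the coefficients as $\pi_i\lambda_{ij}$. Consider the measure
$$\prod_i\frac{w_i^{n_i}e^{-w_i}}{n_i!}\ |\det\Xi|\ 1_{\mathcal C}\ \mathrm P(d\xi)\,dv\,du,\tag{7}$$
summed over $(n_1,\dots,n_k)$. Finally, let $O_i$ be an orthogonal matrix of order $n_i$, with rows numbered from zero, whose row zero has all entries equal to $n_i^{-1/2}$.

**Proposition 3** *The measure (7) is a probability measure. Its variables $\tilde n,\tilde w,\tilde\lambda,\tilde u$ have the following description.*

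**(a)** *The counts satisfy*
$$\mathrm E\prod_it_i^{\tilde n_i-1}=\det\Big(\sum_it_iA_i\Big).\tag{8}$$

**(b)** *Given the counts, $\tilde w_i$ is gamma distributed with shape $\tilde n_i$ and scale one, $\tilde\lambda_i$ is uniform on the unit simplex of $\Re^{\tilde n_i}$, and*
$$\tilde u=\sum_i\sqrt{\pi_i}\sum_{l=0}^{\tilde n_i-1}(O_i\tilde\lambda_i)_l\,\zeta_{il}.\tag{9}$$
*Here the $\zeta_{il}$ have the product of the laws $N(0,A_i)$, reweighted by $\det(\zeta)^2$, where $\det(\zeta)$ is the determinant of the $r$ vectors $\zeta_{il}$ with $l\ge1$. The $\tilde w_i$, the $\tilde\lambda_i$ and the family $\zeta$ are conditionally independent.*

**Proof :** Write $\xi_{ij}=-\Sigma_iu+\eta_{ij}$. By (4), the event $\mathcal C$ says that
$$u=\sum_{i,j}\pi_i\lambda_{ij}\eta_{ij},\tag{10}$$
with each $\lambda_i$ in the relative interior of the unit simplex. Subtracting rows within each group shows that $|\det\Xi|$ equals the absolute determinant $\Delta$ of the $r$ differences $\eta_{ij}-\eta_{i1}$, $j\ge2$. This does not depend on $u$.

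Change variables from $v$ to $w$, so that $dv=\prod_idw_i/w_i$. Then, for fixed $\eta$ with $\Delta\ne0$, use (10) to change from $u$ to $(\lambda_{ij})_{j\ge2}$. The Jacobian is $\Delta\prod_i\pi_i^{n_i-1}$.

Put $\zeta_{il}=\sqrt{\pi_i}\sum_j(O_i)_{lj}\eta_{ij}$. Under $\mathrm P$ these vectors are independent with laws $N(0,A_i)$, and (10) becomes (9). The vectors $e_j-e_1$ of $\Re^{n_i}$ have Gram determinant $n_i$, so
$$\Delta^2\prod_i\pi_i^{n_i-1}=\det(\zeta)^2\prod_in_i.$$
The measure (7) is therefore
$$\Big[\prod_i\frac{w_i^{n_i-1}e^{-w_i}}{(n_i-1)!}\,dw_i\Big]\Big[\prod_i(n_i-1)!\,d\lambda_i\Big]\Big[\frac{\det(\zeta)^2}{\prod_i(n_i-1)!}\,\mathrm P(d\zeta)\Big].$$
The first two factors are the stated probability laws.

For the third factor we use the Cauchy–Binet identity
$$\frac1{r!}\int\det(\zeta_1,\dots,\zeta_r)^2\,d\nu^{\otimes r}=\det\int\zeta\zeta'\,d\nu,$$
valid for any finite measure $\nu$ on $\Re^r$ with finite second moments. Take $\nu=\sum_ig_i\,N(0,A_i)$, with nonnegative polynomials $g_i$, and expand the power. This shows that the integral of $\prod_i\prod_{l\ge1}g_i(\zeta_{il})$ with respect to (7) equals
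$$\det\Big(\sum_i\int g_i(\zeta)\,\zeta\zeta'\,N(0,A_i)(d\zeta)\Big).\tag{11}$$
With $g_i=1$ we get total mass $\det(\mathrm{Id})=1$. With $g_i=t_i$ we get (8). ■

We define the limiting risk ratio by
$$\ln\tilde R=D(\pi\|\tilde w/\tilde W)+\tfrac12\|\tilde u\|^2,\qquad\tilde W=\sum_i\tilde w_i.\tag{12}$$

### 4.2 Convergence

**Theorem 2** *Let $L\to\infty$ and $(\ln K)/L\to1$. With probability tending to one, (2) has a unique optimal solution $\hat x$, it lies in $F$, and exactly $n$ sampled constraints bind at it. Let $\hat n_i$ be the number of these that are copies of constraint $i$. Then, in distribution,*
$$\big((\hat n_i)_{i\le k},\ (KV_i(\hat x))_{i\le k},\ R(\hat x)\big)\ \longrightarrow\ (\tilde n,\tilde w,\tilde R).$$

**Proof :** Define $\rho_L$ by $K\epsilon_L=1$. Since $\ln B_L=O(\ln L)$, we have $\rho_L\to1$. Parametrize $F$ by
$$x=x_L+M_Lv/L+T_Lu/\sqrt L,$$
where $\nabla J_i(x_L)'M_L=e_i'$ and $\nabla J_i(x_L)'T_L=0$ for $i\le k$. By (N2), we can choose these matrices so that $M_L$ converges and $T_L\to T$.

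Fix $(v,u)$. The optimality conditions at $x_L$ and a Taylor expansion give
$$c'x=c'x_L+\mu_L\pi_L'v/L,\qquad L(J_i(x)-\rho_L)\to v_i-u'\Sigma_iu/2,$$
where $\mu_L\pi_L\to\mu\pi$ is the vector of multipliers at $x_L$. Hence $KV_i(x)\to w_i$, with $w_i$ as in (6). Theorem 1(a) and (4) now give
$$\ln R(x)\to\ln\sum_iw_i+\pi'v-\sum_i\pi_i\ln\frac{b_i}{\pi_i}=\ln\sum_iw_i+\sum_i\pi_i\ln\frac{\pi_i}{w_i}+\frac{\|u\|^2}2.\tag{13}$$
This is the expression in (12).

A *basis* is a choice of disjoint sets of samples, of sizes $n_1,\dots,n_k\ge1$ with sum $n$. It defines $n$ linear equations on $F$, namely $f_i(x,z^j)=0$ for $j$ in the $i$th set. Call the basis *optimal* if three conditions hold:

- the equations have a unique solution;
- all other sampled constraints, and all inequalities of $X$ that do not define $F$, hold strictly at this solution;
- the multipliers of the $n$ equations and of the inequalities defining $F$ are strictly positive.

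The solution of an optimal basis is the unique optimal solution of (2), and its binding sampled constraints are exactly those of the basis. So at most one basis is optimal.

For a fixed basis, the density of the solution at $(v,u)$ is the product of the densities of the $f_i(x,z^j)$ at zero, times the expected absolute Jacobian determinant of the equations given that they hold. To see this, change variables from the coordinates of the $n$ samples along $y_i(x^*)$ to $(v,u)$, keeping their other coordinates fixed. This is valid for $x$ near $x^*$, and any further condition on the samples can be inserted in the expectation.

Multiply the equation for $z^j$ by $-L\kappa_i(x)$, treating this factor as a constant. By Proposition 2(b), its density at zero becomes $(w_i+o(1))/K$. Its row in the Jacobian matrix becomes $(M_L'\theta_j,\sqrt L\,T_L'\theta_j)$, where
$$\theta_j=-\kappa_i(x)a_i(z^j)=\nabla J_i(x)-\kappa_i(x)Y_i'(z^j-z_i(x)).$$
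We have $\sqrt L\,T_L'\nabla J_i(x)\to-\Sigma_iu$. By Propositions 1(b) and 2(c), the Jacobian matrix therefore converges in distribution to $\Xi$.

It remains to account for optimality. The other $K-n$ samples satisfy all constraints strictly with probability $(1-V(x))^{K-n}\to\exp(-\sum_iw_i)$. A sample in the $i$th set converges to $z_i^*$, so it satisfies the other constraints strictly, by (3). The inequalities of $X$ that do not define $F$ are strict because $x\to x^*$.

If the Jacobian matrices converge to a nonsingular $\Xi$ in $\mathcal C$, the multipliers of the vectors $\theta_j$ converge to $\mu\pi_i\lambda_{ij}>0$. Since $\theta_j\to\nabla J_i(x^*)$, the multipliers of the inequalities defining $F$ then converge to their positive values at $x^*$.

There are $(1+o(1))K^n/\prod_in_i!$ bases with given sizes. Apply Fatou's lemma, using Skorokhod's representation for the convergence of the samples. For every bounded continuous $\Phi\ge0$, it shows that
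$$\liminf\ \mathrm E\big[\Phi\big(\hat n,(KV_i(\hat x))_i,R(\hat x)\big);\ \text{some basis is optimal}\big]$$
is at least the integral of $\Phi(\tilde n,\tilde w,\tilde R)$ with respect to (7). That measure has mass one, by Proposition 3. Taking $\Phi=1$ shows that an optimal basis exists with probability tending to one. Applying the bound to $\Phi$ and to $\sup\Phi-\Phi$ gives the convergence. ■

**Remark 2:** The total $\tilde W$ is gamma distributed with shape $n$, in agreement with [6]. By Proposition 3(b) it is independent of $\tilde R$. In the limit, therefore, the risk of a sampled solution carries no information about its risk ratio.

## 5 The Price of Sampling

The two terms of (12) are two different losses. Sampling divides the risk among the constraints in the wrong proportions, and it also displaces the solution along the curved boundary of the feasible set. The first term is almost surely positive if $k\ge2$, and the second if $r\ge1$. Hence $\tilde R>1$ almost surely whenever $n\ge2$.

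### 5.1 Mean and concentration

By (8), the mean count is $\bar n_i=\mathrm E\tilde n_i=1+\operatorname{tr}A_i$.

**Theorem 3** *We have*
$$\mathrm E\ln\tilde R=1+H_{n-1}+\sum_i\pi_i\,(\ln\pi_i-\mathrm EH_{\tilde n_i}).\tag{14}$$
*Consequently,*
$$H_{n-1}-\ln n+D(\pi\|\bar n/n)\ \le\ \mathrm E\ln\tilde R\ \le\ H_{n-1}.\tag{15}$$
*The mean equals $H_{n-1}-\ln n$ when $k=n$ and $\pi$ is uniform. It equals $1-1/n$ when $k=1$.*

**Proof :** We first compute $\mathrm E\|\tilde u\|^2$. Given the counts, $\tilde\lambda_i$ has covariance matrix $(\mathrm{Id}-\mathbf 1\mathbf 1'/n_i)/(n_i(n_i+1))$. Thus the coefficients $(O_i\tilde\lambda_i)_l$ with $l\ge1$ are centered and uncorrelated, with variance $1/(n_i(n_i+1))$. The coefficient with $l=0$ is $n_i^{-1/2}$, and $\zeta_{i0}$ is centered and independent of the other variables. So (9) gives
$$\mathrm E\|\tilde u\|^2=\sum_i\pi_i\,\mathrm E\Big[\frac{\operatorname{tr}A_i}{\tilde n_i}+\frac{S_i}{\tilde n_i(\tilde n_i+1)}\Big],\qquad S_i=\sum_{l\ge1}\|\zeta_{il}\|^2.\tag{16}$$

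Fix $i$. Let $\beta_1,\dots,\beta_r$ be the eigenvalues of $A_i$, let $\alpha$ be their sum, and put
$$G(t)=\mathrm E\,t^{\tilde n_i-1}=\prod_l\big(1-(1-t)\beta_l\big).\tag{17}$$
In (11) take $g_i(\zeta)=t(1+h\|\zeta\|^2)$ and $g_j=1$ for $j\ne i$, and differentiate at $h=0$. Under $N(0,A_i)$ the mean of $\|\zeta\|^2\zeta\zeta'$ is $\alpha A_i+2A_i^2$. Writing $\dot G$ for the derivative of $G$, we obtain for $0<t<1$
$$\mathrm E[t^{\tilde n_i-1}S_i]=tG(t)\sum_l\frac{\alpha\beta_l+2\beta_l^2}{1-(1-t)\beta_l}=\alpha t\dot G+\frac{2t(\dot G-\alpha G)}{1-t}.$$
Now $1/j=\int_0^1t^{j-1}dt$ and $1/(j(j+1))=\int_0^1t^{j-1}(1-t)\,dt$. The $i$th expectation in (16) is therefore
$$\alpha\int_0^1\big[(1-2t)G+t(1-t)\dot G\big]dt+2\int_0^1t\dot G\,dt.$$
The first integrand is the derivative of $t(1-t)G(t)$, so its integral vanishes. The second term is $2\,\mathrm E(1-1/\tilde n_i)$. Hence
$$\tfrac12\mathrm E\|\tilde u\|^2=1-\sum_i\pi_i\,\mathrm E(1/\tilde n_i).$$
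The logarithm of a gamma variable with shape $j$ has mean $H_{j-1}-\gamma$. Thus
$$\mathrm E\,D(\pi\|\tilde w/\tilde W)=H_{n-1}+\sum_i\pi_i(\ln\pi_i-\mathrm EH_{\tilde n_i-1}).$$
Adding the last two displays gives (14).

Since $1\le H_j\le1+\ln j$, Jensen's inequality gives $1\le\mathrm EH_{\tilde n_i}\le1+\ln\bar n_i$, and (15) follows. If $k=n$, all counts equal one. If $k=1$, the only count equals $n$. ■

Table 1 lists the two special values. Neither depends on the shape of $I$.

| $n$ | 2 | 3 | 5 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|
| Smallest possible, $e^{H_{n-1}}/n$ | 1.36 | 1.49 | 1.61 | 1.69 | 1.74 | 1.78 |
| One binding constraint, $e^{1-1/n}$ | 1.65 | 1.95 | 2.23 | 2.46 | 2.59 | 2.72 |

Table 1: Geometric mean of the limiting risk ratio of the sampled solution.

For large $n$, the loss also occurs with probability close to one.

**Theorem 4** *We have $\operatorname{Var}(\ln\tilde R)\le8\sum_i\pi_i^2/\bar n_i$. Moreover, for all $\pi$ and $A_1,\dots,A_k$, all $n\ge8$ and all $\delta>0$,*
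$$\mathrm P\big(\ln\tilde R\le H_{n-1}-\ln n-\delta\big)\le\frac8{\delta^2\sqrt n}+\frac4{\delta(\ln n-2)}.$$

**Proof :** We use two facts about a Poisson process $\Pi$ with intensity measure $\Lambda$ (see Last and Penrose [12]). The Mecke formula says that the expected sum of a nonnegative function over ordered $j$-tuples of distinct points of $\Pi$ equals the $\Lambda^{\otimes j}$-integral of its expectation with those points added to $\Pi$. The Poincaré inequality says that a square integrable functional $h$ satisfies
$$\operatorname{Var}h\le\mathrm E\int\big(h(\Pi\cup\{p\})-h(\Pi)\big)^2\,\Lambda(dp).$$

Let $\Pi$ have points $(i,\xi,s)$ with intensity $\pi_i\,N(0,\Sigma_i)(d\xi)\,e^{-s}ds$, and put
$$h=\inf\{\pi'v:\ v_i+\xi'u\ge s\ \ \forall(i,\xi,s)\in\Pi\}.$$
The points of type $i$ that violate $(v,u)$ have total intensity $w_i$, given by (6) with $b_i=\pi_i$. At $s=v_i+\xi'u$ the intensity is $w_i\,N(-\Sigma_iu,\Sigma_i)(d\xi)\,ds$.

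Define optimal bases as in Theorem 2. Apply the Mecke formula, and change variables from the $n$ values of $s$ to $(v,u)$. The Jacobian is $|\det\Xi|$, and the result is exactly (7). So an optimal basis exists almost surely, its multipliers are $\pi_i\tilde\lambda_{ij}$, and $h=\ln\tilde R-\ln\tilde W$ by (13). In particular $h$ is square integrable, and $\operatorname{Var}(\ln\tilde R)\le\operatorname{Var}h$ by Remark 2.

Let $\phi(s)$ be the increase in $h$ when the point $(i,\xi,s)$ is added. This function is convex and Lipschitz, and it vanishes for small $s$. By weak duality, its derivative $\dot\phi$ is almost everywhere the multiplier of the added point. Integration by parts gives $\int\phi^2e^{-s}ds=2\int\phi\dot\phi\,e^{-s}ds$. The Cauchy–Schwarz inequality then gives $\int\phi^2e^{-s}ds\le4\int\dot\phi^2e^{-s}ds$. By the Poincaré inequality and the Mecke formula,
$$\operatorname{Var}h\le4\,\mathrm E\sum_{i,j}(\pi_i\tilde\lambda_{ij})^2=8\sum_i\pi_i^2\,\mathrm E\frac1{\tilde n_i+1}.$$
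From (17),
$$\mathrm E\frac1{\tilde n_i+1}=\int_0^1tG(t)\,dt\le\int_0^1e^{-\bar n_i(1-t)}dt\le\frac1{\bar n_i}.$$
This proves the variance bound.

For the tail bound, let $q=\bar n/n$ and $d=D(\pi\|q)$. Let $\sigma$ be the sum of those $\pi_i$ that exceed $\sqrt n\,q_i$. Then $\sum_i\pi_i^2/\bar n_i\le n^{-1/2}+\sigma$. Every term of $d=\sum_i(\pi_i\ln(\pi_i/q_i)-\pi_i+q_i)$ is nonnegative, so $d\ge\sigma(\frac12\ln n-1)$. By (15) and Chebyshev's inequality, the probability in question is at most
$$\frac8{(\delta+d)^2}\Big(\frac1{\sqrt n}+\frac{2d}{\ln n-2}\Big).$$
The claim follows from $(\delta+d)^2\ge\max(\delta^2,4\delta d)$. ■

In particular, with one binding constraint, $\tilde R\to e$ in probability as $n\to\infty$.

### 5.2 Comparison with equal allocation of risk

By Theorem 1, a robust counterpart with adjusted budgets has limiting risk ratio one, so it beats sampling whenever $n\ge2$. The recommendation in [7] is simpler: give every constraint the same risk level. Here this means budgets $\rho+(\ln b_i)/L$ for the binding constraints. For normal data it is a common radius $\Omega$.

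**Corollary 1** *In the limit of Theorem 2, let $x^{\rm eq}$ be the robust solution with equal allocation whose cost equals $c'\hat x$. Then $\ln(V(\hat x)/V(x^{\rm eq}))$ converges in distribution to a random variable with mean*
$$\chi=1+H_{n-1}-\ln k-\sum_i\pi_i\,\mathrm EH_{\tilde n_i}.$$

**(a)** *If only the right hand sides are uncertain, then $\chi=H_{n-1}-\ln n$, whatever the multipliers.*

**(b)** *If $\sum_i\pi_i\bar n_i\le n/k$, then $\chi\ge H_{n-1}-\ln n$.*

**(c)** *If $k=1$, then $\chi=1-1/n$. If $k=2$, then $\chi\ge1-\ln2$.*

**(d)** *For every $k\ge3$ there are problems with normal data for which $\chi<0$.*

**Proof :** The proof of Theorem 2 shows that $L(c'\hat x-c'x_L)$ is bounded in probability. By (5), $x^{\rm eq}$ exists with probability tending to one, and Theorem 1(b) gives $\ln R(x^{\rm eq})\to\ln k+\sum_i\pi_i\ln\pi_i$. The ratio of the two risks is $R(\hat x)/R(x^{\rm eq})$, so the formula for $\chi$ follows from (14).

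In case (a) all $Y_i$ vanish. Proposition 1(b) then forces $r=0$, so $k=n$ and all counts equal one. Part (b) follows from $\sum_i\pi_i\mathrm EH_{\tilde n_i}\le1+\ln\sum_i\pi_i\bar n_i$. For (c), note that $\tilde n_1=n$ if $k=1$, and $\tilde n_i\le n-1$ if $k=2$.

For (d), use Remark 1 with $A_1=\mathrm{Id}$, so that $\tilde n_1=n-k+1$. As $\pi_1\to1$, we have $\chi\to1-\ln k+H_{n-1}-H_{n-k+1}$. This is negative for large $n$. ■

## 6 Application Example: Project Management

Consider the project network of [7]. Activity $a$ takes time $(1+\tilde z_a)t_a-d_ax_a$, where $t_a>0$ and $x_a\in[0,\bar x_a]$ is the resource assigned to it. The project meets its deadline $t_{\max}$ exactly when
$$\sum_{a\in P}\big((1+\tilde z_a)t_a-d_ax_a\big)\le t_{\max}\qquad\text{for every path }P\text{ from start to finish.}$$
The sampled model of [7] is thus problem (2), with one constraint for each path and with uncertain right hand sides only.

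Let the $\tilde z_a$ be independent and normal. The point $z_i^*$ of a binding path is supported exactly on that path, so these points are distinct. Conditions (N1) and (N2) therefore hold whenever the robust linear program has a primal and dual nondegenerate optimal vertex at which some path binds. The number $n$ is then the number of activities with $0<x_a^*<\bar x_a$.

By Corollary 1(a), the sampled plan is late more often than the ellipsoidal robust plan of the same cost, by a factor whose limit law has geometric mean $e^{H_{n-1}}/n$. By Theorem 4, this factor concentrates at $e^\gamma$ as the largest $\pi_i$ tends to zero. The mechanism in this case is elementary. Each binding path is protected against its own worst sample, so the path risks are proportional to independent exponential variables. The total risk depends on their arithmetic mean, whereas the cost depends on a weighted geometric mean.

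Table 2 shows the corresponding factors for the experiment in [7, Section 6.3]. We computed them from the reported values, interpolating the robust log risk linearly in cost.

| Samples | 100 | 200 | 500 | 1000 | 1000 | 2000 | 5000 | 10000 |
|---|---|---|---|---|---|---|---|---|
| Factor | 5.0 | 3.3 | 3.6 | 2.7 | 3.3 | 1.5 | 1.9 | 2.3 |

Table 2: Risk of the sampled solution divided by risk of the robust solution at equal cost.

The three largest samples have geometric mean about 1.9. This agreement is only suggestive, because our theorems do not cover that experiment. It uses two point distributions on a symmetric network, and its robust model restricts the event times to linear decision rules.

## 7 Conclusions

For nondegenerate linear problems with log-concave data at high reliability, the sampled solution misses the efficient frontier by a factor in risk that persists as the sample grows. We determined the limit law of this factor. In high dimension it is at least about $e^\gamma$, and it is close to $e$ when one constraint binds. A robust counterpart built on the level sets of the density avoids the loss once its budgets are matched to the multipliers. It requires knowledge of the density, however, and sampling does not.

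We have not treated degenerate problems, discrete distributions or rates of convergence. The effect of discarding samples on the risk ratio also remains to be determined.

## A Proof of Proposition 1

**(a)** We drop the index $i$. Since $f(x^*,\cdot)$ vanishes at only one point of $\mathcal U_1$, we have $y(x^*)\ne0$. The point $z^*$ maximizes this nonconstant affine function over $\mathcal U_1$, and $I$ is smooth near it. Hence $I(z^*)=1$ and $\nabla I(z^*)=\kappa y(x^*)$ with $\kappa>0$.

The system
$$\nabla I(z)=\kappa y(x),\qquad f(x,z)=0\tag{18}$$
has a nonsingular Jacobian in $(z,\kappa)$, because $Q$ is positive definite. It therefore has a continuously differentiable solution near $x^*$. By convexity, and strict convexity near $z^*$, the point $z(x)$ is the unique minimizer defining $J(x)$.

Differentiating $J=I(z(x))$ and $f(x,z(x))=0$ gives $\nabla J=-\kappa a(z(x))$, which is continuously differentiable. Every point with $f(x,z)>0$ has $I(z)>J(x)$, and such points have $I(z)$ arbitrarily close to $J(x)$. This proves the stated equivalence.

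**(b)** Differentiate (18) at $x^*$ in a direction $u\in\mathcal T$. We get $Q\dot z=\dot\kappa y+\kappa Yu$ and $y'\dot z=0$. Since $\Gamma y=0$ and $\Gamma Q\omega=\omega$ for $\omega\perp y$, it follows that $\dot z=\kappa\Gamma Yu$. Hence
$$u'\nabla^2J\,u=-\kappa u'Y'\dot z=-\kappa^2u'Y'\Gamma Yu.$$

Suppose that this vanishes for every $i\le k$. The kernel of $\Gamma_i$ is spanned by $y_i(x^*)$, so $Y_iu=\alpha_iy_i(x^*)$ for some $\alpha_i$. Together with $a_i(z_i^*)'u=0$, this gives
$$f_i(x^*+tu,z)=(1+t\alpha_i)f_i(x^*,z)\qquad\text{for all }z.$$
So $x^*+tu$ is feasible for small $t$. By (N2) it has the same cost as $x^*$, and (N1) forces $u=0$.

**(c)** Near $x^*$, problem (1) minimizes $c'x$ over $X$ subject to $J_i\ge\rho_i$ for $i\le k$. The other uncertain constraints remain slack, because $\mathcal U_\rho\subseteq\rho\,\mathcal U_1$ for $\rho\ge1$.

Condition (N2) gives linear independence and strict complementarity, and part (b) gives second order sufficiency. Under these three conditions, the sensitivity theorem of Fiacco [10] provides a continuously differentiable strict local solution and multipliers, with the same binding constraints. The multipliers form the gradient of the optimal value. Since (1) is convex, this solution is its unique global solution. ■

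## B Proof of Proposition 2

Convexity gives $L\,I(z/L)\le I(z)$, so $C_1\le C_L\le C_1L^N$. Fix $i\le k$ and write
$$z=z_i(x)+\frac\omega{\sqrt L}+\frac{t\,y_i(x)}{L\kappa_i(x)\|y_i(x)\|^2},\qquad\omega\perp y_i(x),$$
so that $t=L\kappa_i(x)f_i(x,z)$. We identify $y_i(x)^\perp$ with $y_i(x^*)^\perp$ by rotations that tend to the identity. For fixed $(t,\omega)$,
$$L(I(z)-J_i(x))\to t+\omega'Q_i\omega/2.$$
By convexity, and strong convexity near $z_i^*$, the left side is at least $t+c_0\min(\|\omega\|^2,\|\omega\|)$, where $c_0>0$ does not depend on $L$ or $x$.

Dominated convergence therefore applies both on $\{t>0\}$ and on $\{t=0\}$. It gives (b), (c) and the first part of (a), with
$$B_L=C_LL^{-(N+1)/2},\qquad b_i=\frac1{\|\nabla I(z_i^*)\|}\int_{y_i(x^*)^\perp}e^{-\omega'Q_i\omega/2}\,d\omega.$$
It also shows that $\tilde z\to z_i^*$ in probability, given that constraint $i$ is violated. By (3), the probability of violating constraint $i$ together with another constraint is then $o(V_i(x))$.

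Finally, there is a $\delta>0$ such that, for $x$ near $x^*$, the constraints numbered above $k$ hold on $\mathcal U_{1+\delta}$. Their total risk is at most $(C_L/C_1)e^{-(L-1)(1+\delta)}=o(V_1(x))$. This proves the second part of (a). ■
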